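# The Exact Information in Directional Components: Optimal Two-Sample Tests for Gaussian Data in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally truncated two-sample tests discard the trailing eigen-directions of a pooled Gram matrix because they are poorly estimated. We compute what these directions contribute for Gaussian populations, when the ratio of dimension to sample size tends to $\gamma\in(0,\infty)$ and the changes in mean and covariance are local and dense. For covariances with bounded condition number, we find the exact asymptotic power envelope of all tests based on Euclidean distances, and hence of all tests built from radial kernels. A permutation test attains it by weighting the eigenvectors of the centered linear Gram matrix according to the alternative. We give the exact cost of truncating that matrix, and characterize when the one-component Gaussian kernel test is efficient. For a common rescaling and an evenly spread mean shift, with no restriction on the covariance, weights that are linear in the index of the eigenvector are asymptotically maximin among all tests. Their guaranteed efficiency relative to knowing the covariance is $1-\gamma+\gamma^2/3$ for $\gamma\le1$ and $1/(3\gamma)$ for $\gamma\ge1$.

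## 1 Introduction

This paper determines how the evidence against a two-sample null hypothesis is distributed over the eigenvectors of the pooled Gram matrix. The setting is Gaussian data whose dimension is comparable to the sample size, under dense local alternatives. The answer gives an upper bound on the power of every distance-based test, together with tests that reach it.

We observe $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_m\sim Q$ in $\mathbb R^q$, put $N=n+m$, and test $H_0:P=Q$. A test is *distance-based* if it uses only the labels and the Euclidean distances between observations. This class contains the maximum mean discrepancy (MMD) test of Gretton et al. (2012) for every radial kernel. It also contains the regularized and truncated versions of that test (Hagrass et al., 2024; Lacroix et al., 2026), energy tests and Euclidean graph tests.

Cui, Li and Song (2025) split the MMD into directional components and keep the first few, arguing from eigengap bounds that the others are too noisy. Their theory fixes the underlying distribution. Their main experiments have $N=200$ and $50\le q\le1000$. There, one component is very powerful against changes of scale and nearly powerless against changes of location. This raises the question of what truncation costs in such dimensions, and of what should replace it.

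We obtain three answers in the setting above.

1. For well-conditioned covariances, the log-likelihood ratio of the whole distance matrix is asymptotically linear in two statistics per eigenvector of the centered linear Gram matrix. The weights are explicit. This gives the exact power envelope, before and after any truncation of that matrix (Theorem 1).
2. Under the same assumption, the leading eigenvector of the Gaussian kernel matrix acts as a sum over *all* the linear components. It is efficient against covariance changes at a spherical null, and otherwise only for one spectral profile of change (Theorem 2).
3. For rescalings and evenly spread shifts, the envelope has a closed form (Theorem 3). If the covariance is completely unrestricted, giving weight $N+q-2k$ to the $k$-th component is asymptotically maximin among all tests, distance-based or not (Theorem 4).

The high-dimensional power of particular distance statistics was studied by Zhu and Shao (2021), Chakraborty and Zhang (2021), and Yan and Zhang (2023). Song and Chen (2024) use kernel row sums to detect changes of scale. The closest work on mean shifts is that of Li, Aue and Paul (2020) and Robinson and Latimer (2025), who compute and optimize power within families of spectrally shrunk Hotelling statistics. Our power formula for mean shifts is of the same type as theirs. The new content is the upper bound over all distance-based tests, the treatment of covariance changes, and the maximin theorem. Classical invariance arguments do not give the upper bound, because the null distribution is not spherical. In one-sample spike detection, Onatski et al. (2013) and Dobriban (2017) found that the whole spectrum of eigen*values* matters. Here the information lies in the eigenvectors.

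Section 2 gives the model. Section 3 introduces the components and the main lemmas. Section 4 derives the envelope, Section 5 treats an unknown covariance, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The Model

Let $z_1,\dots,z_N$ be the pooled sample, and put $M=N-1$ and $r=\min(M,q)$. Encode the labels by
$$c_i=\sqrt{m/(nN)}\quad(i\le n),\qquad c_i=-\sqrt{n/(mN)}\quad(i>n).$$
Then $c$ is a unit vector orthogonal to $\mathbf 1$. All parameters may depend on $N$, except the constant $K$.

**A1. Proportional Growth.** $n/N\to p\in(0,1)$ and $q/N\to\gamma\in(0,\infty)$.

**A2. Dense Local Gaussian Alternatives.** The observations are independent, and
$$z_i=\mu+\Sigma^{1/2}\xi_i,\qquad \xi_i\sim\mathcal N\big(c_i\theta,\ I+c_iA/\sqrt q\big),$$
with $\Sigma$ positive definite and $A$ symmetric. In the coordinates of some orthonormal eigenbasis of $\Sigma$, we have $\|A\|_{\rm op}\le K$ and $\sqrt q\max_j\theta_j^2\le K$.

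Every pair of nondegenerate Gaussian laws has this form. The two bounds keep the alternative at the detection boundary and spread over many directions. In the chosen eigenbasis, put
$$A_1=\operatorname{diag}(A_{jj}),\qquad A_2=\operatorname{diag}(\sqrt q\,\theta_j^2),\qquad v_N^2=\frac{\operatorname{tr}A_1^2+\operatorname{tr}A_2^2}{2q}.$$
Throughout, the index $a=1$ refers to covariance and $a=2$ to location.

Write $\mathbb P_1$ for the law in A2, and $\mathbb P_0$ for the same law with $\theta=0$ and $A=0$. Stochastic limits refer to $\mathbb P_0$ unless stated otherwise. For a fixed level $\alpha\in(0,1)$, put
$$\beta_\alpha(x)=\Phi\big(x+\Phi^{-1}(\alpha)\big).$$

### 2.2 The Gram Matrix and Its Limiting Spectrum

Let $Z$ and $\Xi$ have rows $z_i^\top$ and $\xi_i^\top$, and let $H_N=I-\mathbf 1\mathbf 1^\top/N$. The distance matrix and
$$G=H_NZZ^\top H_N/M$$
determine each other. We regard $G$ as an operator on $\mathbf 1^\perp\cong\mathbb R^M$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ and orthonormal eigenvectors $u_k$. Its nonzero eigenvalues are those of $\hat\Sigma=Z^\top H_NZ/M$, whose corresponding eigenvectors are $\hat e_1,\dots,\hat e_r$.

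**A3. Limiting Spectrum.** The eigenvalues $t_j$ of $\Sigma$ lie in $[1/K,K]$. Weakly,
$$\frac1q\sum_j\delta_{t_j}\to\nu,\qquad \frac1q\sum_j(A_a)_{jj}\,\delta_{t_j}\to g_a\,d\nu\quad(a=1,2).$$

These limits always exist along subsequences, with $|g_a|\le K$. Theorem 4 does not use A3.

**Lemma 1** (Silverstein, 1995; Silverstein and Choi, 1995; Rubio and Mestre, 2011). *Let A1–A3 hold.*

1. *The empirical law of $\lambda_1,\dots,\lambda_M$ converges weakly in probability to a compactly supported law $F$. For $\operatorname{Im}\zeta>0$, its Stieltjes transform $s=s(\zeta)=\int(\lambda-\zeta)^{-1}dF(\lambda)$ satisfies*
$$\zeta=-\frac1s+\gamma\int\frac{t}{1+ts}\,d\nu(t).\tag{1}$$
2. *$F(\{0\})=(1-\gamma)_+$. The function $s$ extends continuously to $(0,\infty)$, where $F$ has density $f=\operatorname{Im}s/\pi$.*
3. *For $\operatorname{Im}\zeta>0$ and deterministic $B$ with bounded operator norm,*
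$$q^{-1}\operatorname{tr}B\big[(\hat\Sigma-\zeta)^{-1}+\zeta^{-1}(I+s\Sigma)^{-1}\big]\xrightarrow{p}0.$$

## 3 Directional Components

### 3.1 Two Components for Each Eigenvector

Define
$$V_k=\sum_i c_iu_{k,i}^2,\qquad D_k=\sum_ic_iu_{k,i}.$$
For the centered linear kernel, $\lambda_kD_k^2$ is proportional to the squared directional component of Cui et al. (2025). The statistic $V_k$ compares the spread of the two samples along $\hat e_k$.

By *weights* we mean an array $w=(w_{a,k})$ that is a function of the eigenvalues, is constant across tied eigenvalues, and satisfies $\max|w_{a,k}|=O_p(1)$. Put
$$T(w)=\frac{M}{2\sqrt q}\sum_{k=1}^M\Big\{w_{1,k}V_k+w_{2,k}\Big(D_k^2-\frac1M\Big)\Big\}.$$
The *$w$-test* rejects for large $T(w)$ and is calibrated by permuting the labels. It has level $\alpha$ whenever $P=Q$, Gaussian or not, and needs one eigendecomposition.

### 3.2 Reduction of the Likelihood Ratio

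Let $U=(u_1,\dots,u_M)$. We choose the signs of its columns, and its basis of the null space of $G$, uniformly at random. Under $\mathbb P_0$ the law of $H_NZ$ is invariant under orthogonal maps of $\mathbf 1^\perp$. Therefore $U$ is Haar distributed and independent of $\tilde Z=U^\top Z$.

Put
$$C_1=H_N\operatorname{diag}(c)H_N,\qquad C_2=cc^\top-H_N/M.$$
These matrices are traceless, and $\operatorname{tr}C_aC_b\to\mathbf 1\{a=b\}$. For tuples $S=(S_a)$ and $S'=(S_a')$ of symmetric $M\times M$ matrices, define
$$X(S)=\frac M{2\sqrt q}\sum_a\operatorname{tr}(C_aUS_aU^\top),\qquad
\langle S,S'\rangle=\frac1{2q}\sum_a\Big(\operatorname{tr}S_aS_a'-\frac{\operatorname{tr}S_a\operatorname{tr}S_a'}M\Big).$$
We identify weights with diagonal matrices, so that $T(w)=X(w)$. Finally, let
$$R_a=U^\top\Xi A_a\Xi^\top U/M,\qquad \rho_{a,k}=(R_a)_{kk}.$$
The matrices $R_a$ and the eigenvalues are functions of $\tilde Z$, and $\|R_a\|_{\rm op}=O_p(1)$.

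**Lemma 2.** *Let A1–A2 hold. There are uniformly integrable densities $L_N^*$ such that $\mathbb E_1\Psi-\mathbb E_0[\Psi L_N^*]\to0$ uniformly over distance-based tests $\Psi$, and*
$$\log L_N^*=X(R)-v_N^2/2+o_p(1),\qquad \langle R,R\rangle=v_N^2+o_p(1).$$

In particular, the law of the distances under $\mathbb P_1$ is contiguous to their law under $\mathbb P_0$.

**Lemma 3.** *Let A1 hold and let $U$ be Haar distributed. For deterministic $S$ with bounded operator norms,*
$$\mathbb Ee^{\mathrm iX(S)}-e^{-\langle S,S\rangle/2}\to0.$$
*The same holds with any fixed number of traceless symmetric matrices $C_a$ such that $\operatorname{tr}C_aC_b\to\mathbf 1\{a=b\}$.*

By conditioning, Lemma 3 extends to random matrices that are independent of $U$ and satisfy its hypotheses in probability.

For $\tau\ge0$, let $\mathcal F_\tau$ be generated by all the eigenvalues and by the projections $u_ku_k^\top$ with $\lambda_k>\tau$. Thus $\mathcal F_0$ is the information in the whole distance matrix. Let $L_N^\tau$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F_\tau$. Let $\rho^\tau$ be obtained from $\rho$ by averaging, for each $a$, over the indices with $\lambda_k\le\tau$.

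**Lemma 4.** *Let A1–A2 hold, and let $w$ be weights with $\langle w,w\rangle\xrightarrow p\varsigma^2$ for a constant $\varsigma\ge0$. Then $T(w)\xrightarrow d\mathcal N(0,\varsigma^2)$, and the following hold.*

1. *If $\varsigma>0$, then for every $x$,*
$$\mathbb P_1(T(w)\le x)=\mathbb E_0\Phi\big((x-\langle w,\rho\rangle)/\varsigma\big)+o(1).$$
*The power of the $w$-test is $\mathbb E_0\beta_\alpha(\langle w,\rho\rangle/\varsigma)+o(1)$.*
2. *Suppose that each $w_{a,\cdot}$ is constant on $\{k:\lambda_k\le\tau\}$, and that $M^{-1}\sum_{a,k}(\rho_{a,k}^\tau-w_{a,k})^2\xrightarrow p0$. Then*
$$\log L_N^\tau=T(w)-\varsigma^2/2+o_p(1).$$
*Consequently, tests based on $\mathcal F_\tau$ with $\limsup\mathbb E_0\Psi\le\alpha$ satisfy $\limsup\mathbb E_1\Psi\le\beta_\alpha(\varsigma)$.*

### 3.3 The Signal Carried by an Empirical Eigen-Direction

For bounded $g$, define
$$(\mathcal Tg)(\lambda)=\gamma\int\frac{g(t)}{|1+ts(\lambda)|^2}\,d\nu(t)\qquad\text{if }\lambda>0\text{ and }f(\lambda)>0,$$
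and put $\mathcal Tg=0$ elsewhere. Let $\eta_a=\mathcal Tg_a$.

Multiplying (1) by $s$ and taking imaginary parts shows that $\mathcal T$ maps the function $t$ to the function $\lambda$, $F$-almost everywhere. Hence $|\eta_a(\lambda)|\le K^2\lambda$. In particular, $\eta_a$ is bounded and $F$-almost everywhere continuous.

**Lemma 5.** *Let A1–A3 hold. For $a=1,2$,*
$$\frac1M\sum_k\big(\rho_{a,k}-\eta_a(\lambda_k)\big)^2\xrightarrow p0,$$
*and*
$$\int\frac{\eta_a(\lambda)}{\lambda-\zeta}\,dF(\lambda)=\gamma\int\frac{g_a(t)\,s(\zeta)}{1+ts(\zeta)}\,d\nu(t).\tag{2}$$

**Remark 1.** The kernel of $\mathcal T$ is due to Ledoit and Péché (2011), who identified macroscopic averages of such quantities. An upper bound on power needs more, since a test could exploit oscillations between neighboring eigenvectors. Under regularity conditions on the spectrum, local laws exclude these (see Ding et al., 2024). Our proof instead rotates pairs of eigenvectors, in the spirit of the Mermin–Wagner argument, and needs no such conditions.

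## 4 Power Envelope and the Cost of Truncation

### 4.1 The Envelope

For pairs of functions $\psi=(\psi_1,\psi_2)$ and $\psi'$, put
$$[\psi,\psi']=\frac1{2\gamma}\sum_{a=1}^2\operatorname{Cov}_F(\psi_a,\psi_a').$$
A pair $\psi$ also denotes the weights $\psi_a(\lambda_k)$.

Let $\eta_a^\tau$ equal $\eta_a$ on $(\tau,\infty)$ and $\mathbb E_F[\eta_a\mid\lambda\le\tau]$ on $[0,\tau]$. We take the latter value to be zero if $F([0,\tau])=0$. Put $\Delta_\tau=[\eta^\tau,\eta^\tau]^{1/2}$, so that
$$\Delta_0^2=\frac{\operatorname{Var}_F(\mathcal Tg_1)+\operatorname{Var}_F(\mathcal Tg_2)}{2\gamma}.$$

**Theorem 1.** *Let A1–A3 hold.*

1. *If $\psi$ is locally bounded and $F$-almost everywhere continuous, and $[\psi,\psi]>0$, then the power of the $\psi$-test tends to $\beta_\alpha\big([\psi,\eta]/[\psi,\psi]^{1/2}\big)$.*
2. *For every $\tau\ge0$,*
$$\log L_N^\tau=T(\eta^\tau)-\Delta_\tau^2/2+o_p(1).$$
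*Every sequence of tests based on $\mathcal F_\tau$ with $\limsup\mathbb E_0\Psi\le\alpha$ satisfies*
$$\limsup\mathbb E_1\Psi\le\beta_\alpha(\Delta_\tau).$$
*If $\Delta_\tau>0$, the $\eta^\tau$-test attains this bound.*

With $\tau=0$, the bound covers every distance-based test. This includes tests that learn or combine radial kernels, and tests designed with knowledge of $P$ and $Q$.

**Corollary 1.** *Let A1–A3 hold. The loss from truncation at $\tau$ is*
$$\Delta_0^2-\Delta_\tau^2=\frac{F([0,\tau])}{2\gamma}\sum_a\operatorname{Var}_F(\eta_a\mid\lambda\le\tau).$$
*A level-$\alpha$ test that uses only the eigenvalues and the first $o(N)$ eigenvectors of $G$ has asymptotic power at most $\alpha$.*

### 4.2 Discussion of the One-Component Kernel Test

Corollary 1 may appear to conflict with the success of the one-component test of Cui et al. (2025). That test, however, uses the leading eigenvector $\hat\phi$ of the *uncentered* matrix with entries $\exp(-\|z_i-z_{i'}\|^2/\sigma)$.

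Take $\hat\phi$ positive, let $\hat s^2$ be the sample variance of its entries, and put $W_N=-c^\top\hat\phi/\hat s$. Let $\tilde D_N^1$ and $\hat\Gamma_1$ denote their statistic and their bootstrap variance for one component.

**Theorem 2.** *Let A1–A3 hold. Let the bandwidth $\sigma$ be a permutation-symmetric function of the distance matrix with $\sigma/\sqrt q\xrightarrow p\infty$. Then*
$$W_N=\frac{M\sum_k\lambda_kV_k}{(2q\int t^2d\nu)^{1/2}}+o_p(1),\qquad \frac{\tilde D_N^1}{\hat\Gamma_1}=W_N^2-1+o_p(1).$$
*Under $\mathbb P_1$,*
$$W_N\xrightarrow d\mathcal N(\Delta_*,1),\qquad \Delta_*=\frac{\int tg_1(t)\,d\nu}{(2\int t^2d\nu)^{1/2}}.$$
*Moreover, $|\Delta_*|=\Delta_0$ if and only if, $\nu$-almost everywhere, $g_2=0$ and $g_1(t)$ is a constant multiple of $t$.*

**Remark 2.** The first kernel component therefore pools all the $V_k$ and ignores all the $D_k$. This accounts for both of the experimental findings described in Section 1. If $\nu$ is a point mass and the means agree, the equality condition holds automatically. In that case no distance-based test improves on the one-sided version of $W_N$, for any $\gamma$.

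## 5 Robustness to an Unknown Covariance

The optimal weights depend on $\Sigma$. We now remove this dependence for alternatives that favor no principal axis. Fix $b_1\in\mathbb R$ and $b_2\ge0$, not both zero. Let $\mathcal A_N$ consist of all alternatives in A2 with
$$A=b_1I,\qquad \theta_j^2=b_2/\sqrt q\quad\text{for all }j,$$
where $\mu$ and the positive definite matrix $\Sigma$ are arbitrary. For $b_2=0$ these are the pure changes of scale.

Put $v^2=(b_1^2+b_2^2)/2$. This is the squared signal-to-noise ratio when $\Sigma$ is known and the signs of the $\theta_j$ are not. Define
$$e(\gamma)=\begin{cases}1-\gamma+\gamma^2/3,&\gamma\le1,\\[2pt] 1/(3\gamma),&\gamma\ge1.\end{cases}$$

### 5.1 A Closed Form for the Envelope

**Theorem 3.** *Let A1 and A3 hold for a sequence of alternatives in $\mathcal A_N$. Then*
$$\Delta_0^2=v^2\Big\{e(\gamma)+\frac{4\pi^2}{3\gamma}\int_0^\infty\lambda^2f(\lambda)^3\,d\lambda\Big\}.$$
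*For small $\epsilon>0$, the test with the data-driven weights*
$$w_{a,k}=b_a\mathbf 1\{\lambda_k>0\}\Big(\frac qM-1+\frac{2\lambda_k}M\sum_{l=1}^M\frac{\lambda_k-\lambda_l}{(\lambda_k-\lambda_l)^2+\epsilon^2}\Big)$$
*has a limiting power, which tends to $\beta_\alpha(\Delta_0)$ as $\epsilon\downarrow0$.*

The cubic integral is an analogue of Voiculescu's free Fisher information. The term $e(\gamma)$ is available whatever the spectrum. We next show that a much simpler test secures it for every $\Sigma$.

### 5.2 A Maximin Test

Define
$$\omega_k=\frac{N+q-2k}M\quad(k\le r),\qquad \omega_k=0\quad(k>r).$$
Let $\Psi_N^\omega$ be the $w$-test with $w_{a,k}=b_a\omega_k$, averaged over ties if there are any. Under a Gaussian null its statistic depends on $U$ alone, so its law is free of $\mu$ and $\Sigma$.

**Lemma 6.** *Under $\mathbb P_0$, for every positive definite $\Sigma$ and every $0\le j<r$, the variable $\sum_{k>j}\|\Xi^\top u_k\|^2$ is stochastically at most $\chi^2_{(M-j)(q-j)}$.*

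**Theorem 4.** *Let A1 hold. Then*
$$\lim_{N\to\infty}\ \inf_{\mathcal A_N}\mathbb E_1\Psi_N^\omega\;=\;\lim_{N\to\infty}\ \sup_\Psi\ \inf_{\mathcal A_N}\mathbb E_1\Psi\;=\;\beta_\alpha\big(v\sqrt{e(\gamma)}\big),$$
*where the supremum is over all tests that have level $\alpha$ under every nondegenerate Gaussian null.*

**Remark 3.** Call the squared signal-to-noise ratio divided by $v^2$ the efficiency. The eigenvalue weights $b_a\lambda_k$, which underlie the linear MMD and $W_N$, have efficiency $(\int t\,d\nu)^2/\int t^2d\nu$. This can be arbitrarily small. For $\gamma<1$, the Hotelling weights $b_a\mathbf 1\{k\le q\}$ have efficiency $1-\gamma$ by Lemma 4(1). This vanishes as $\gamma\uparrow1$, whereas $e(1)=1/3$.

**Remark 4.** Testing proportionality of two covariance matrices is Stein's example of the failure of affine invariance (see Lehmann and Romano, 2005). The constants $N+q-2k$ are those of James and Stein (1961). Attaching them to sample eigenvectors is known in covariance estimation (Dey and Srinivasan, 1985). Our least favorable covariance imitates the triangular group, which Giri and Kiefer (1964) used for minimax testing.

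## 6 Conclusion

For well-conditioned Gaussian data in proportional dimension, under dense local alternatives, the value of an empirical eigen-direction is given by $\eta_a(\lambda_k)$. No eigengap condition is needed to use it. For rescalings and evenly spread shifts, a linear taper over all components is asymptotically maximin even when the covariance is arbitrary.

The permutation tests keep their level for all distributions, but the power results are proved only for Gaussian populations. Sparse alternatives are excluded by A2. The truncation formula concerns $G$. For a nonlinear kernel we have analyzed only the first eigenvector, although the overall envelope applies to every radial kernel.

## Appendix A: Main Proofs

Since $v_N$ is bounded, we may assume by passing to subsequences that it converges to a limit $v$.

### A.1 Proof of Lemma 2

We use random signs, as in Ingster and Suslina (2003). Work in the eigenbasis of A2. For a diagonal sign matrix $\varepsilon$, the isometry $z\mapsto\mu+\varepsilon(z-\mu)$ turns the alternative $(\theta,A)$ into $(\varepsilon\theta,\varepsilon A\varepsilon)$. Drawing $\varepsilon$ uniformly therefore leaves the law of the distances unchanged.

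Given $\varepsilon$, the matrix $\Xi$ is Gaussian with mean $c(\varepsilon\theta)^\top$ and covariance
$$I+q^{-1/2}\operatorname{diag}(c)\otimes\varepsilon A\varepsilon.$$
Let $C_0$ be the compression of $\operatorname{diag}(c)$ to $\{\mathbf 1,c\}^\perp$. These two matrices differ by one of rank at most four and operator norm $O(N^{-1/2})$. Replacing $\operatorname{diag}(c)$ by $C_0$ changes the covariance by $o(1)$ in Hilbert–Schmidt norm. It therefore changes the law by $o(1)$ in total variation, uniformly in $\varepsilon$.

After this replacement, the likelihood ratio is $\ell_\varepsilon\,\ell'(\Theta_\varepsilon)$, where
$$\ell_\varepsilon=\exp\big(\bar\xi^\top\varepsilon\theta-\|\theta\|^2/2\big),\qquad \bar\xi=\Xi^\top c,\qquad \Theta_\varepsilon=q^{-1/2}C_0\otimes\varepsilon A\varepsilon,$$
and $\ell'(\Theta)$ is the density of $\mathcal N(0,I+\Theta)$ relative to $\mathcal N(0,I)$. The two factors depend on independent parts of $\Xi$. Put
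$$\Theta_*=q^{-1/2}C_0\otimes A_1,\qquad L_N^*=\ell'(\Theta_*)\,\mathbb E_\varepsilon\ell_\varepsilon.$$

All these matrices $\Theta$ have vanishing operator norm and bounded Hilbert–Schmidt norm. Gaussian integration gives $\mathbb E_0\ell_\varepsilon\ell_{\varepsilon'}=\exp(\theta^\top\varepsilon\varepsilon'\theta)$ and, uniformly,
$$\mathbb E_0\ell'(\Theta)\ell'(\Theta')=\det(I-\Theta\Theta')^{-1/2}=\exp(\tfrac12\operatorname{tr}\Theta\Theta')+o(1).$$
Hence the squared $L^2(\mathbb P_0)$ distance between $\mathbb E_\varepsilon[\ell_\varepsilon\ell'(\Theta_\varepsilon)]$ and $L_N^*$ equals
$$\mathbb E_\varepsilon\Big[e^{\sum_j\varepsilon_j\theta_j^2}\Big\{\exp\Big(\frac1{2q}\sum_{j,l}\varepsilon_j\varepsilon_lA_{jl}^2\Big)-\exp\Big(\frac1{2q}\sum_jA_{jj}^2\Big)+o(1)\Big\}\Big].$$
The first factor has second moment at most $e^{2K^2}$. The expression in braces is bounded. It tends to zero in probability, because $q^{-1}\sum_{j\ne l}\varepsilon_j\varepsilon_lA_{jl}^2$ has mean zero and variance at most $2K^4/q$. The distance therefore tends to zero.

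Taylor expansion gives
$$\log\mathbb E_\varepsilon\ell_\varepsilon=\sum_j\Big(\log\cosh(\theta_j\bar\xi_j)-\frac{\theta_j^2}2\Big)=\frac12\sum_j\theta_j^2(\bar\xi_j^2-1)-\frac14\sum_j\theta_j^4+o_p(1).$$
With $\mathbf x$ the vectorization of $\Xi$, it also gives
$$\log\ell'(\Theta_*)=\tfrac12(\mathbf x^\top\Theta_*\mathbf x-\operatorname{tr}\Theta_*)-\tfrac14\operatorname{tr}\Theta_*^2+o_p(1).$$
Both $C_0-C_1$ and $cc^\top-C_2$ vanish in Hilbert–Schmidt norm. Thus the two centered quadratic forms add up to $X(R)+o_p(1)$, and the constants add up to $-v_N^2/2+o(1)$.

Now $X(R)=\frac1{2\sqrt q}\mathbf x^\top(\sum_aC_a\otimes A_a)\mathbf x$ is a traceless Gaussian quadratic form with vanishing operator norm. It converges to $\mathcal N(0,v^2)$. So $L_N^*$ has mean one and converges in law to a variable of mean one, which gives uniform integrability.

Finally, $R_a$ is conjugate to a matrix with entries $\tilde\xi_i^\top A_a\tilde\xi_{i'}/M$, where $\tilde\xi_1,\dots,\tilde\xi_M$ are independent standard normal vectors. Its centered diagonal has squared norm $O_p(1)$. The off-diagonal part is governed by a U-statistic whose kernel $(\tilde\xi_i^\top A_a\tilde\xi_{i'})^2/q$ has mean $\operatorname{tr}A_a^2/q$ and bounded variance. This gives $\langle R,R\rangle=v_N^2+o_p(1)$. ∎

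### A.2 Proof of Lemma 3

We follow the eigenfunction method of Meckes (2009), working on either connected component of the orthogonal group. Since the $C_a$ are traceless, we may assume that the $S_a$ are too.

Let $\Omega_{kl}$, $k<l$, be the elementary antisymmetric matrices, and let $\partial_{kl}$ differentiate along $U\mapsto Ue^{t\Omega_{kl}}$. Direct calculation gives $\sum\Omega_{kl}^2=-(M-1)I$ and $\sum\Omega_{kl}S_a\Omega_{kl}=S_a$. Therefore $X=X(S)$ satisfies $\sum\partial_{kl}^2X=-2MX$. Moreover,
$$\Gamma:=\frac1{2M}\sum_{k<l}(\partial_{kl}X)^2=\frac M{4q}\Big\|\sum_a\big(S_aU^\top C_aU-U^\top C_aUS_a\big)\Big\|_{\rm HS}^2 .$$
This function of $U$ is $O(1)$-Lipschitz in the Hilbert–Schmidt metric. The Poincaré constant of $SO(M)$ is $O(1/M)$, so $\operatorname{Var}\Gamma=O(1/M)$.

Integration by parts gives $\mathbb E\Gamma=\mathbb EX^2$ and
$$\frac d{dt}\mathbb Ee^{\mathrm itX}=-t\,\mathbb E[\Gamma e^{\mathrm itX}]=-t\,\mathbb EX^2\;\mathbb Ee^{\mathrm itX}+O(|t|M^{-1/2}).$$
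Hence $\mathbb Ee^{\mathrm iX}=e^{-\mathbb EX^2/2}+o(1)$. Schur orthogonality for the action on traceless symmetric matrices gives
$$\mathbb EX^2=\frac{M^2}{4q}\sum_{a,b}\frac{2\operatorname{tr}(C_aC_b)\operatorname{tr}(S_aS_b)}{(M-1)(M+2)}=\langle S,S\rangle+o(1).\qquad∎$$

### A.3 Proof of Lemma 4

The null limit follows from Lemma 3, conditionally on $\tilde Z$.

**Proof of (1).** Apply Lemma 3 to linear combinations of $w$ and $R$. Given $\tilde Z$, the pair $(T(w),X(R))$ is asymptotically centered normal, with variances $\varsigma^2$ and $v^2$ and covariance $\langle w,\rho\rangle$. Pass to a subsequence on which this covariance converges in law. By Lemma 2, the limit under $\mathbb P_1$ is obtained by tilting with $e^{X(R)-v^2/2}$. This shifts the first coordinate by the covariance, which proves the first formula.

Let $c'$ and $c''$ be independent random permutations of $c$. Then $c'^\top c''\to0$ in probability, so the four matrices $C_a$ built from $c'$ and $c''$ are asymptotically orthonormal. By Lemma 3, the two permuted statistics converge to independent $\mathcal N(0,\varsigma^2)$ variables.

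By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), the permutation critical value therefore tends to $\varsigma\Phi^{-1}(1-\alpha)$ in probability. By contiguity it does so under $\mathbb P_1$ as well.

**Proof of (2).** Replace the columns of $U$ with $\lambda_k\le\tau$ by a uniformly random orthonormal basis of their span, and redefine $\tilde Z$ and $R$ accordingly. The new $U$ is still Haar distributed and independent of $\tilde Z$. The quantities $X(R)$, $\langle R,R\rangle$ and $T(w)$ are unchanged. Writing $\Lambda$ for the eigenvalues, the pair $(U,\Lambda)$ consists of $\mathcal F_\tau$ and independent randomization.

A quadratic form $S$, evaluated at a uniform unit vector in dimension $d$, has mean $\operatorname{tr}S/d$ and variance at most $2\|S\|_{\rm op}^2/d$. Thus the new diagonal of $R_a$ differs from $\rho_a^\tau$ by $O_p(1)$ in squared Euclidean norm. Put $E=R-w$. Then
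$$\sum_k(E_a)_{kk}^2=o_p(M),\qquad\langle E,E\rangle\xrightarrow p v^2-\varsigma^2.$$

Let $\tilde Z'$ be a copy of $\tilde Z$ that is conditionally independent of $(\tilde Z,U)$ given $\Lambda$, and form $E'$ from it. We claim that $\langle E,E'\rangle\to0$ in probability.

The diagonal and trace terms are negligible by the last display. For the other terms, note that the law of $\tilde Z'$ given $\Lambda$ is invariant under changes of row signs. We may therefore insert independent random signs $\varepsilon_k$, and
$$\mathbb E_\varepsilon\Big(\sum_{k\ne l}\varepsilon_k\varepsilon_l(E_a)_{kl}(E_a')_{kl}\Big)^2\le2\|E_a\|_{\rm op}^2\|E_a'\|_{\rm HS}^2=O_p(M).$$
Dividing by $q^2$ proves the claim.

Let $\varphi_N(t)=\mathbb E_0[e^{\mathrm itX(E)}\mid U,\Lambda]$. By Lemma 3,
$$\mathbb E_0\varphi_N(t)\to e^{-t^2(v^2-\varsigma^2)/2},\qquad \mathbb E_0|\varphi_N(t)|^2=\mathbb E_0e^{\mathrm itX(E-E')}\to e^{-t^2(v^2-\varsigma^2)}.$$
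So $\varphi_N(t)$ converges in probability to a constant. The conditional law of $X(R)-T(w)$ given $(U,\Lambda)$ therefore converges in probability to $\mathcal N(0,v^2-\varsigma^2)$.

Apply this to $\min(L_N^*,J)$ for fixed $J$, and then let $J\to\infty$ using uniform integrability. We obtain
$$\mathbb E_0[L_N^*\mid\mathcal F_\tau]=\exp\{T(w)-\varsigma^2/2\}+o_p(1).$$
By Lemma 2, the left side differs from $L_N^\tau$ by $o(1)$ in $L^1$. This proves the expansion, and the Neyman–Pearson lemma gives the power bound. ∎

### A.4 Proof of Lemma 5

By the Jacobian of the singular value decomposition, the joint density of $\lambda_1>\dots>\lambda_r$ and the frame $(\hat e_1,\dots,\hat e_r)$ is proportional to
$$\prod_{k\le r}\lambda_k^{(|M-q|-1)/2}\prod_{k<l\le r}(\lambda_k-\lambda_l)\ \exp\Big(-\frac M2\sum_{k\le r}\lambda_k\,\hat e_k^\top\Sigma^{-1}\hat e_k\Big).\tag{3}$$
The reference measure is Lebesgue measure times the uniform measure on frames.

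Fix $a$ and drop it from $\rho$ and $\eta$. Put $B=\Sigma^{-1/2}A_a\Sigma^{-1/2}$ and $B_{kl}=\hat e_k^\top B\hat e_l$. Then $\|B\|_{\rm op}\le K^2$. We have $\rho_k=\lambda_kB_{kk}$ for $k\le r$, and $\rho_k=0$ otherwise. Below, $C$ denotes constants independent of $N$.

**Step 1: Rotating two eigenvectors.** Fix $k\ne l$, both at most $r$. Rotating $(\hat e_k,\hat e_l)$ in their plane by an angle $\vartheta$ preserves the uniform measure on frames. Condition on $\Lambda$ and on the orbit of the frame under these rotations.

By (3), the angle has density proportional to $\exp\{\kappa\cos(2\vartheta-\vartheta_0)\}$, with $0\le\kappa\le KM|\lambda_k-\lambda_l|$. This density is at most $C\sqrt{1+\kappa}$. Hence, for every $\vartheta_1$,
$$\mathbb E\sin^2(2\vartheta-\vartheta_1)\ge\frac1{C(1+\kappa)}.$$
Along the orbit, the vector $\big((B_{kk}-B_{ll})/2,\ B_{kl}\big)$ has constant length and rotates through the angle $2\vartheta$. It follows that
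$$\mathbb E_0[(B_{kk}-B_{ll})^2\mid\Lambda]\le C(1+M|\lambda_k-\lambda_l|)\,\mathbb E_0[B_{kl}^2\mid\Lambda].$$

Choose a constant $L$ with $\mathbb P_0(\lambda_1\le L)\to1$. On this event,
$$(\rho_k-\rho_l)^2\le2L^2(B_{kk}-B_{ll})^2+2K^4(\lambda_k-\lambda_l)^2.$$
If either index exceeds $r$, the last term alone is an upper bound. Since $\sum_{k,l}B_{kl}^2\le K^4q$, we obtain
$$\mathbb E_0\Big[\mathbf 1\{\lambda_1\le L\}\frac1{M^2}\sum_{k,l=1}^M\frac{(\rho_k-\rho_l)^2}{M^{-1}+|\lambda_k-\lambda_l|}\Big]\le C.\tag{4}$$

**Step 2: The conditional mean.** With probability tending to one, the empirical law $\Pi_N$ of the pairs $(\lambda_k,\rho_k)$ is supported in the compact set $\{0\le\lambda\le L,\ |\rho|\le K^2\lambda\}$. Let the random measure $\Pi$ be any subsequential limit in law. Its first marginal is $F$. By Lemma 1(3),
$$\frac1M\sum_k\frac{\rho_k}{\lambda_k-\zeta}=\frac1M\operatorname{tr}B\big[I+\zeta(\hat\Sigma-\zeta)^{-1}\big]\xrightarrow p\gamma\int\frac{g_a(t)s}{1+ts}\,d\nu(t).$$
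Where $f>0$, the imaginary part of this limit has the continuous boundary value $\pi f\eta$. Stieltjes inversion gives $\mathbb E_\Pi[\rho\mid\lambda]=\eta(\lambda)$ there. At $\lambda=0$ both sides vanish. So the identity holds $F$-almost everywhere, which proves (2).

**Step 3: The conditional variance.** Passing to the limit in (4) shows that, for every $\epsilon>0$,
$$\mathbb E\int\operatorname{Var}_\Pi(\rho\mid\lambda)\Big(\int\frac{dF(\lambda')}{\epsilon+|\lambda-\lambda'|}\Big)dF(\lambda)\le C.$$
As $\epsilon\downarrow0$, the inner integral diverges at an atom of $F$ and at every point where $f>0$. These points carry all the mass of $F$. Hence the conditional variance vanishes almost surely.

Thus $\Pi$ is the law of $(\lambda,\eta(\lambda))$ under $F$. The function $(\rho-\eta(\lambda))^2$ is bounded on the compact set and $\Pi$-almost everywhere continuous. Its integral under $\Pi_N$ therefore tends to zero in probability. ∎

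### A.5 Proof of Theorem 1 and Corollary 1

Lemmas 1 and 5 give $\langle\psi,\psi\rangle\to[\psi,\psi]$ and $\langle\psi,\rho\rangle\to[\psi,\eta]$ in probability. Part (1) follows from Lemma 4(1).

For part (2), we check that
$$M^{-1}\sum_k\big(\rho_{a,k}^\tau-\eta_a^\tau(\lambda_k)\big)^2\xrightarrow p0.$$
For $\tau=0$ this is Lemma 5. For $\tau>0$, averaging is a contraction, so Lemma 5 allows us to replace $\rho_{a,k}$ by $\eta_a(\lambda_k)$ before averaging. Since $F$ has no atom at $\tau$, the average converges to $\mathbb E_F[\eta_a\mid\lambda\le\tau]$ when $F([0,\tau])>0$. Otherwise only $o_p(M)$ indices are affected.

Lemma 4(2) now gives the expansion and the bound. Since $\eta^\tau$ is a conditional expectation of $\eta$, we have $[\eta^\tau,\eta]=\Delta_\tau^2$. Part (1) then gives attainment.

The formula in Corollary 1 is the law of total variance. For its last claim, take $\tau$ below the upper end of the support of $F$. The first $o(N)$ eigenvalues exceed $\tau$ with probability tending to one, under both laws. So the asymptotic power is at most $\beta_\alpha(\Delta_\tau)$. As $\tau$ increases to the upper end, $\Delta_\tau\to0$. ∎

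### A.6 Proof of Theorem 2

Put $\epsilon=\sqrt q/\sigma$. Let $J$ be the matrix with zero diagonal and off-diagonal entries
$$J_{ii'}=\big(\|z_i-z_{i'}\|^2-2\operatorname{tr}\Sigma\big)/\sqrt q.$$
These entries have a uniformly bounded exponential moment. Subtracting a multiple of the identity and rescaling turns the kernel matrix into $\mathbf 1\mathbf 1^\top+E$, where $E_{ii'}=e^{-\epsilon J_{ii'}}-1$. Since $|e^{-x}-1+x|\le x^2e^{|x|}$,
$$\|E\|_{\rm HS}=O_p(N\epsilon),\qquad\|E+\epsilon J\|_{\rm HS}=O_p(N\epsilon^2).$$

The matrix $\mathbf 1\mathbf 1^\top$ has spectral gap $N$. First-order perturbation therefore shows that $\hat\phi$ is proportional to $\mathbf 1-\epsilon N^{-1}H_NJ\mathbf 1$, up to an error of norm $O_p(\sqrt N\epsilon^2)$.

Let $h_i=\|z_i-\bar z\|^2/\sqrt q$, where $\bar z$ is the pooled mean. The row means of $J$ equal $h_i$ plus a common constant. Thus
$$\hat\phi\ \propto\ \mathbf 1-\epsilon(H_Nh+h'),\qquad\|h'\|^2/N\xrightarrow p0.$$
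The vector $h'$ is exchangeable. Given its unordered entries, $c^\top h'$ has mean zero and variance at most $\|h'\|^2/(N-1)$. Hence $c^\top h'=o_p(1)$.

Up to a common constant and an error of mean square $O(1/q)$, $h_i$ equals $\|z_i-\mu\|^2/\sqrt q$. So the sample variance of $h$, pooled or within either sample, tends to $2\int t^2d\nu$. Also $c^\top h=Mq^{-1/2}\sum_k\lambda_kV_k$. This proves the expansion of $W_N$.

Let $\hat s_X^2$ and $\hat s_Y^2$ be the within-sample variances of $\hat\phi$. Up to a common positive factor, the definitions of Cui et al. (2025) read
$$\tilde D_N^1=\frac{N^2}{nm}(c^\top\hat\phi)^2-N\Big(\frac{\hat s_X^2}n+\frac{\hat s_Y^2}m\Big),\qquad\hat\Gamma_1=\frac{N^2}{nm}\hat s^2.$$
Their ratio is $W_N^2-1+o_p(1)$.

Expanding (2) at $\zeta=\infty$ gives
$$\int\eta_a\,dF=\gamma\int g_a\,d\nu,\qquad\operatorname{Cov}_F(\lambda,\eta_a)=\gamma\int tg_a\,d\nu.\tag{5}$$
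By (1), identity (2) also holds with $t$ and $\lambda$ in place of $g_a$ and $\eta_a$. Hence $\operatorname{Var}_F\lambda=\gamma\int t^2d\nu$. Lemmas 4(1) and 5, with weights $(\lambda_k,0)$, and contiguity now give the limit under $\mathbb P_1$.

By the Cauchy–Schwarz inequality, $|\Delta_*|=\Delta_0$ exactly when $\mathcal Tg_2$ and $\mathcal T(g_1-\kappa t)$ are $F$-almost everywhere constant for some $\kappa$. Suppose that $\mathcal Tg$ equals a constant $\kappa_0$, where $g$ is either of these functions. By (2),
$$\gamma\int\frac{g(t)}{1+ts}\,d\nu(t)=\kappa_0$$
on an open set of $s$, and hence on the upper half-plane. Letting $s\to\mathrm i\infty$ gives $\kappa_0=0$. Uniqueness of Stieltjes transforms then gives $g=0$, $\nu$-almost everywhere. The converse is immediate. ∎

### A.7 Proof of Theorem 3

Here $\eta_a=b_a\bar\eta$ with $\bar\eta=\mathcal T1$. By (1),
$$\gamma\int\frac{s}{1+ts}\,d\nu=s(\gamma-1-\zeta s).$$
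Taking imaginary parts gives $\bar\eta(\lambda)=\gamma-1-2\lambda\operatorname{Re}s(\lambda)$ wherever $f>0$.

The imaginary part of (1) shows that $\gamma\int|ts/(1+ts)|^2d\nu\le1$. By (1) and the Cauchy–Schwarz inequality, $|1+\zeta s|\le\sqrt\gamma$. Thus $h(\zeta)=\zeta s(\zeta)-(\gamma-1)/2$ is bounded and analytic off the support of $F$. It tends to $-(\gamma+1)/2$ at infinity, and to $-|\gamma-1|/2$ as $\zeta\uparrow0$. Cauchy's formula gives
$$h(\zeta)^3+\frac{(\gamma+1)^3}8=\frac1\pi\int_0^\infty\frac{\operatorname{Im}[h(\lambda)^3]}{\lambda-\zeta}\,d\lambda .$$
Where $f>0$ we have $h=-\bar\eta/2+\mathrm i\pi\lambda f$, and elsewhere on $(0,\infty)$ the function $h$ is real. Letting $\zeta\uparrow0$, dominated convergence yields
$$\frac{(\gamma+1)^3-|\gamma-1|^3}8=\frac34\int\bar\eta^2dF-\pi^2\int\lambda^2f^3\,d\lambda.$$
By (5), $\int\bar\eta\,dF=\gamma$. Rearranging gives
$$\operatorname{Var}_F\bar\eta=\gamma\,e(\gamma)+\frac{4\pi^2}3\int\lambda^2f^3\,d\lambda,$$
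which proves the formula.

The data-driven weights differ uniformly by $o_p(1)$ from $\psi_a^\epsilon(\lambda_k)$, where
$$\psi_a^\epsilon(\lambda)=b_a\mathbf 1\{\lambda>0\}\big(\gamma-1-2\lambda\operatorname{Re}s(\lambda+\mathrm i\epsilon)\big).$$
The jump at zero is harmless, because the fraction of zero eigenvalues tends to $F(\{0\})$. So the proof of Theorem 1(1) applies to them. As $\epsilon\downarrow0$, $\psi^\epsilon\to\eta$ boundedly and $F$-almost everywhere, which proves the last claim. ∎

### A.8 Proof of Lemma 6

The variable in question equals
$$Y_j=M\sum_{j<k\le r}\lambda_k\,\hat e_k^\top\Sigma^{-1}\hat e_k.$$
The density (3) holds for every $\Sigma$. In it, condition on the frame, on $\lambda_1,\dots,\lambda_j$, and on the ratios $\lambda_l'=\lambda_l/Y_j$ for $j<l\le r$.

The polar Jacobian and the factors that involve only the last $r-j$ eigenvalues give $Y_j$ the exponent
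$$(r-j-1)+(r-j)\frac{|M-q|-1}2+\binom{r-j}2=\frac{(M-j)(q-j)}2-1.$$
The conditional density of $Y_j$ at $x$ is therefore proportional to
$$x^{(M-j)(q-j)/2-1}e^{-x/2}\prod_{k\le j<l\le r}(\lambda_k-x\lambda_l')_+ .$$
This is a chi-squared density multiplied by a nonincreasing function. The conditional law is thus stochastically smaller than that chi-squared law. ∎

### A.9 Proof of Theorem 4

On $\mathcal A_N$ we have $\rho_{a,k}=b_a\bar\rho_k$, where $\bar\rho_k=\|\Xi^\top u_k\|^2/M$. Summation gives
$$\sum_{k>j}\omega_k=\frac{(M-j)(q-j)}M\quad(0\le j\le r),\qquad\frac1q\Big(\sum_k\omega_k^2-\frac{q^2}M\Big)\to e(\gamma).$$
Hence the weights $w_{a,k}=b_a\omega_k$ satisfy $\langle w,w\rangle\to v^2e(\gamma)$.

**Lower bound.** Take any sequence of alternatives in $\mathcal A_N$, and put
$$d_j=\frac1M\sum_{k>j}(\bar\rho_k-\omega_k).$$
Since $M\sum_k\bar\rho_k\sim\chi^2_{Mq}$, we have $d_0=o_p(1)$. For $j<r$, Lemma 6 and Chebyshev's inequality give $\mathbb P_0(d_j>\epsilon)\le2q/(\epsilon^2M^3)$. For $j\ge r$, $d_j=0$. A union bound gives $\max_j(d_j)_+=o_p(1)$.

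The sequence $\omega_k$ is bounded, nonnegative and nonincreasing. Summation by parts therefore yields
$$\frac1M\sum_k\omega_k(\bar\rho_k-\omega_k)=\omega_1d_0-\sum_{j=1}^{M-1}(\omega_j-\omega_{j+1})d_j\ge-o_p(1).$$
Together with $d_0=o_p(1)$, this gives $\langle w,\rho\rangle\ge\langle w,w\rangle-o_p(1)$. By Lemma 4(1), the lower limit of the power is at least $\beta_\alpha(v\sqrt{e(\gamma)})$. The sequence was arbitrary, so the same bound holds for the infimum over $\mathcal A_N$.

**Upper bound.** The Gaussian null and the family $\mathcal A_N$ are invariant under the group of rigid motions, which is amenable. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), every level-$\alpha$ test can be replaced by an invariant level-$\alpha$ test whose minimal power is at least as large. Invariant tests are distance-based. It remains to bound their power along one sequence of alternatives.

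Fix $N$, take $\Sigma=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^q)$, and let $\epsilon\downarrow0$. Under $\mathbb P_0$, the columns $\xi^{(j)}$ of $H_N\Xi$ are independent standard normal vectors in $\mathbf 1^\perp$, and
$$MG=\sum_j\epsilon^j\xi^{(j)}\xi^{(j)\top}.$$
For $k\le r$, the sum of the first $k$ terms almost surely has smallest nonzero eigenvalue at least a positive multiple of $\epsilon^k$. The remaining terms have norm $O(\epsilon^{k+1})$. So $u_1,\dots,u_r$ converge, up to sign, to the Gram–Schmidt orthonormalization of $\xi^{(1)},\dots,\xi^{(r)}$.

In that limit, $u_k$ is orthogonal to the first $k-1$ columns. Its squared inner product with $\xi^{(k)}$ is $\chi^2_{M-k+1}$, and it is independent of the last $q-k$ columns. Therefore $M\bar\rho_k$ has the limiting law $\chi^2_{M+q+1-2k}$, whose mean is $M\omega_k$. The limit of $M^{-1}\sum_k(\bar\rho_k-\omega_k)^2$ thus has expectation $O(1/M)$.

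Choosing $\epsilon=\epsilon_N$ small enough, we obtain a sequence in $\mathcal A_N$ for which
$$M^{-1}\sum_{a,k}(\rho_{a,k}-w_{a,k})^2\xrightarrow p0.$$
Lemma 4(2) with $\tau=0$, which does not require A3, bounds the asymptotic power of every level-$\alpha$ distance-based test along this sequence by $\beta_\alpha(v\sqrt{e(\gamma)})$. Since $\Psi_N^\omega$ has level $\alpha$, the two bounds prove the theorem. ∎
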